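\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{Exact values and sharp constants for the information in additional observations of non-parametric experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine Le~Cam's deficiency between $n$ and $n+m$ independent observations exactly, for all $n$ and $m$, for every class of densities on the unit interval that is closed under rearrangement. For the densities bounded below by $1/r$, where Wiklund found the order $1/\sqrt n$ when $m=1$, the deficiency equals the total variation distance between $\Bin(n,1-1/r)$ and $\Bin(n+m,1-1/r)$. One observation is thus asymptotically worth $\sqrt{(r-1)/(2\pi n)}$. The formula also identifies all rates that such classes can have. For classes given by pointwise or integral constraints, which need have no symmetry, we show under an integrability condition that the sharp asymptotic constant is given by the $\chi^2$-radius of the class. Finally, we find sharp asymptotic constants for Wiklund's general upper and lower bounds.
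\end{abstract}

\section{Introduction}

The gain from repeating an experiment once more can be measured without choosing a decision problem. Le~Cam~\cite{LeCam74} used for this purpose the deficiency of $n$ observations with respect to $n+1$, which is the largest reduction in a bounded risk that the last observation can bring about. It is also the smallest error, in total variation, with which $n+1$ observations can be simulated from $n$. Both descriptions involve a very large optimisation problem, and the deficiency is usually known only up to constant factors.

Helgeland~\cite{Helgeland} and Mammen~\cite{Mammen} obtained the order $1/n$ for finite-dimensional experiments. The question was later taken up under the name of sample amplification by Axelrod, Garg, Sharan and Valiant~\cite{AGSV}. Together with Han~\cite{AGHSV}, they gave a general upper bound in terms of the $\chi^2$-risk of estimation and found the correct order in many models. Recent work treats finite alphabets~\cite{FKMT} and families with a linear structure~\cite{BCM}. Exact values are known for some parametric experiments with a group structure, such as the Gaussian shift~\cite{Torgersen,AGHSV}.

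Our starting point is the paper of Wiklund~\cite{Wiklund}. It proves an upper bound of order $1/\sqrt n$ for experiments with a suitable central measure, and a lower bound of that order for experiments containing large hypercubes. Both apply to the densities on the unit interval that are bounded below by $1/r$, a class that cannot be estimated in total variation. For this class the two bounds differ by a factor of at least $85$, and the factor is unbounded both as $r\to1$ and as $r\to\infty$.

We replace these bounds by an identity. It holds for every sample size, every number of additional observations, and every class of densities closed under rearrangement. It says that no simulation does better than adding uniformly distributed points and shuffling. We know of no earlier non-trivial exact value for a non-parametric class of densities. The identity shows that $1/\sqrt n$ is the fastest of a range of possible rates, which includes every slower power of $n$ and also $1/\log n$.

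We then give up the symmetry and consider classes defined by pointwise or integral constraints. Under an integrability condition, adding points from a fixed measure remains asymptotically optimal, constant included, provided the measure is chosen near a $\chi^2$-centre of the class. The lower bound used here applies to general hypercubes and gives the best asymptotic constant under Wiklund's richness condition.

The simulation method is that of Helgeland, in the form used by Wiklund. In an example with one atom and a diffuse remainder, Axelrod et al.~\cite{AGSV} already remark that one should add copies of the atom. Distances between shuffled samples and their Gaussian limits are also studied in differential privacy~\cite{BBGN,Shvets,TL}. Our main contribution is the matching lower bounds. Like those of~\cite{Wiklund}, they use a product prior and a loss that depends on many local decisions. We take the cells much finer than the sample and let the statistician choose the cells on which to be judged, which makes it possible to avoid losing a constant.

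Section~\ref{sec:notation} fixes notation and Section~\ref{sec:main} states the results. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}, with the longer auxiliary arguments collected in Section~\ref{sec:rest}. The standard results we use are listed in Appendix~\ref{sec:facts}.

\section{Notation and Terminology}\label{sec:notation}

For an experiment $\cE=(X,P_\theta;\theta\in\Theta)$ and integers $n,m\ge1$ we write
\[
N=n+m,\qquad \delta_{n,m}=\delta(\cE^{\otimes n},\cE^{\otimes N}),\qquad \delta_n=\delta_{n,1}.
\]
Losses take values in $[0,1]$, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. These normalisations agree with~\cite{Wiklund}. The set of probability vectors of length $k$ is $\Delta_k$.

A \emph{density} is a probability density with respect to Lebesgue measure $\lambda$ on $[0,1)$, and $dP_f=f\,d\lambda$. A non-empty set $\Theta$ of densities is identified with the experiment $([0,1),P_f;f\in\Theta)$. The \emph{$k$-mesh} is the partition of $[0,1)$ into $k$ intervals of equal length.

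Let $\chi^2(Q,P)=\int(dQ/dP)^2\,dP-1$ if $Q\ll P$, and $\chi^2(Q,P)=\infty$ otherwise. The \emph{radius} $\rho\in[0,\infty]$ of an experiment is defined by
\[
\rho^2=\inf_Q\sup_\theta\chi^2(Q,P_\theta),
\]
where $Q$ ranges over probability measures. It is positive as soon as the experiment contains two different measures.

With $\Phi$ the standard normal distribution function, put $G(x)=2\Phi(x/2)-1$. This is the distance between $\mathrm N(0,1)$ and $\mathrm N(x,1)$. It is increasing and concave on $[0,\infty)$, and $G(x)\sim x/\sqrt{2\pi}$ as $x\to0$.

Finally, for $z\in[0,\infty)^N$ let
\[
U(z)=\binom Nm^{-1}\sum_{I\subset\{1,\dots,N\},\ |I|=m}\ \prod_{i\in I}z_i .
\]
Given $P$ and $Q$, let $g$ be the density with respect to $P$ of the absolutely continuous part of $Q$, and define
\[
B_{n,m}(P,Q)=\E\bigl(1-U(g(\xi_1),\dots,g(\xi_N))\bigr)_+
\]
for independent $\xi_i\sim P$. We abbreviate $B_{n,m}(f)=B_{n,m}(P_f,\lambda)$, in which case $g=1/f$.

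\section{Main results}\label{sec:main}

The exact formula applies when the prior knowledge concerns the values of the density, but not where they are taken.

\begin{definition}[Symmetry]
A set of densities is symmetric if, for every $k$, it is closed under composition with the maps that permute the intervals of the $k$-mesh by translations.
\end{definition}

Constant upper and lower bounds, bounds on $L^p$-norms, and bounds on a divergence from $\lambda$ all define symmetric sets. A symmetric set need not be convex, and its members may vanish or be unbounded.

\begin{theorem}\label{thm:exact}
If $\Theta$ is symmetric, then for all $n,m\ge1$
\[
\delta_{n,m}=\sup_{f\in\Theta}B_{n,m}(f).
\]
In particular, with independent $\xi_i\sim P_f$,
\[
\delta_n=\sup_{f\in\Theta}\E\Bigl(1-\frac1{n+1}\sum_{i=1}^{n+1}\frac1{f(\xi_i)}\Bigr)_+ .
\]
The deficiency is attained by adding $m$ independent uniform points to the sample and permuting it at random.
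\end{theorem}

Next we allow constraints that depend on the location.

\begin{definition}[Locality]
A set of densities $\Theta$ is local if there are a Borel function $\phi\colon[0,1)\times[0,\infty)\to\R^d$ and a convex set $\Gamma\subset\R^d$ such that $\Theta$ consists of all densities $f$ for which $\phi(\cdot,f(\cdot))$ is integrable and
\[
\int\phi(x,f(x))\,\lambda(dx)\in\Gamma .
\]
\end{definition}

Nothing is assumed about the shape of $\phi$. A pointwise constraint such as $a(x)\le f(x)\le b(x)$ is obtained by requiring the indicator of its violation to have integral zero. Moment conditions, divergence balls around an arbitrary density, and finite intersections of these sets are local as well.

\begin{theorem}\label{thm:local}
Let $\Theta$ be local, with radius $\rho\in(0,\infty]$. Then
\begin{equation}\label{eq:local}
\frac{\rho}{\sqrt{2\pi}}\le\liminf_{n\to\infty}\sqrt n\,\delta_n\le\limsup_{n\to\infty}\sqrt n\,\delta_n\le\frac\rho2 .
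\end{equation}
If $\{1/f:f\in\Theta\}$ is uniformly integrable with respect to $\lambda$, then $\rho<\infty$ and
\begin{equation}\label{eq:profile}
\lim_{n\to\infty}\ \sup_{m\ge1}\ \Bigl|\frac{\delta_{n,m}}{G(m\rho/\sqrt n)}-1\Bigr|=0 .
\end{equation}
In that case $\delta_n\sim\rho/\sqrt{2\pi n}$.
\end{theorem}

Thus a local experiment has rate $1/\sqrt n$ if and only if $0<\rho<\infty$. Under~\eqref{eq:profile}, the number of observations that can be added with error $\eps\in(0,1)$ is asymptotic to $2\Phi^{-1}((1+\eps)/2)\sqrt n/\rho$. An example at the end of Section~\ref{sec:rest} shows that uniform integrability cannot be weakened to boundedness in $L^1$.

Our third theorem concerns arbitrary experiments satisfying the conditions of~\cite{Wiklund}, which we recall.

\begin{definition}[Wiklund's conditions]
A probability measure $Q$ is $(C,s)$-indistinguishable from $P$ if $dQ=g\,dP$ and independent $\xi_i\sim P$ satisfy
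\[
\Prob\Bigl(\Bigl|\sum_{i=1}^n g(\xi_i)-n\Bigr|>nt\Bigr)\le Ce^{-snt^2}\qquad(n\ge1,\ t\ge0).
\]
An experiment is $(M,\alpha,\beta)$-rich if it contains all the measures $\sum_{j=1}^Mp_jQ_{j,t_j}$, $t\in\{0,1\}^M$, for some measurable partition $X_1,\dots,X_M$, some $p\in\Delta_M$ with all $p_j\ge\beta/M$, and some probability measures $Q_{j,0},Q_{j,1}$ on $X_j$ with $\|Q_{j,0}-Q_{j,1}\|\ge\alpha$.
\end{definition}

\begin{theorem}\label{thm:constants}
\textup{(a)} If some $Q$ is $(C,s)$-indistinguishable from every $P_\theta$, where $s>0$, then
\[
\limsup_{n\to\infty}\sqrt n\,\delta_n\le\frac1{\sqrt{4\pi s}} .
\]
For all $C\ge2$ and $s>1/2$ there is such an experiment for which equality holds.

\textup{(b)} Let $0<\alpha<1$ and $0<\beta\le1$. If the experiment is $(M,\alpha,\beta)$-rich for infinitely many $M$, then
\[
\liminf_{n\to\infty}\sqrt n\,\delta_n\ge\frac{\alpha\sqrt\beta}{\sqrt{2\pi(1-\alpha^2\beta)}} .
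\]
For all such $\alpha$ and $\beta$ there is such an experiment for which equality holds.
\end{theorem}

The corresponding constants in Theorems~1 and~2 of~\cite{Wiklund} are $C\sqrt{\pi/(4s)}$ and $\alpha\beta/(12\sqrt2)$. Those two theorems hold for each fixed $n$, whereas Theorem~\ref{thm:constants} is asymptotic. For the main example of~\cite{Wiklund} no limit is needed.

\begin{corollary}\label{cor:binomial}
For $r>1$ and the set of all densities $f\ge1/r$,
\[
\delta_{n,m}=\bigl\|\Bin(n,1-1/r)-\Bin(n+m,1-1/r)\bigr\|
\]
and
\[
\delta_n=\Bigl(1-\frac1r\Bigr)\max_k\Prob(\Bin(n,1/r)=k)\sim\sqrt{\frac{r-1}{2\pi n}} .
\]
For $0<a<1<b<\infty$ and the set of all densities $a\le f\le b$,
\[
\delta_{n,m}=\bigl\|\Bin(n,aw)*\Bin(m,w)-\Bin(n+m,aw)\bigr\|,\qquad w=\frac{b-1}{b-a}.
\]
\end{corollary}

\begin{proof}
If $a\le f\le b$, then $1/f(\xi_i)$ has mean one and lies in $[1/b,1/a]$. The function $(1-U(z))_+$ is convex in each coordinate. Its expectation therefore does not decrease when the variables are replaced, one at a time, by variables with mean one and values in $\{1/b,1/a\}$. So the supremum in Theorem~\ref{thm:exact} is attained by the density equal to $a$ on $[0,w)$ and to $b$ on $[w,1)$.

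By Lemma~\ref{lem:insert} below, $B_{n,m}$ is the distance between the simulated and the true sample. For this density their likelihood ratio depends only on the number of points in $[0,w)$. The distance is thus that between the two laws of this number, which is the last formula.

If only $f\ge1/r$ is known, convexity bounds $B_{n,m}(f)$ by the value for variables in $\{0,r\}$. This value is the limit of the previous ones for $a=1/r$ and $b\to\infty$. These come from densities in the class, so the limit equals $\delta_{n,m}$. Since $w\to1$, the first formula follows after the substitution $k\mapsto N-k$.

For $m=1$, let $\pi_k=\Prob(\Bin(n,1-1/r)=k)$. The distance is $\frac12(1-1/r)\sum_k|\pi_k-\pi_{k-1}|$, which equals $(1-1/r)\max_k\pi_k$ by unimodality. Stirling's formula gives the asymptotics.
\end{proof}

Theorem~\ref{thm:exact} also settles which rates a symmetric experiment can have.

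\begin{corollary}\label{cor:rates}
\textup{(a)} Let $a_n\in(0,1)$ be non-increasing, with $\sqrt n\,a_n$ non-decreasing. Then some symmetric set has $a_n/4\le\delta_n\le a_n$ for all $n$. Conversely, every symmetric set other than $\{1\}$ has $\delta_n\asymp a_n$ for such a sequence.

\textup{(b)} For every symmetric set, $\lim_n\delta_n=\lim_{t\downarrow0}\sup_{f\in\Theta}\lambda(f\le t)$.

\textup{(c)} For $\{f:\int f^{-\gamma}\,d\lambda\le c\}$, where $0<\gamma\le1$ and $c>1$, we have $\delta_n\asymp n^{-\gamma/(1+\gamma)}$. For the Kullback--Leibler ball $\{f:\int\log(1/f)\,d\lambda\le c\}$, where $c>0$, we have $\delta_n\sim c/\log n$.
\end{corollary}

The proof is in Section~\ref{sec:rest}.

\section{Proof of upper bounds}\label{sec:upper}

All our upper bounds come from one kernel. For $m=1$ and $Q\ll P$, the following computation appears in~\cite{Wiklund}, after~\cite{Helgeland}. Bounds in terms of $\chi^2$ are also used in~\cite{AGHSV}.

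\begin{lemma}\label{lem:insert}
Let $J(P,Q)$ be the law of $n$ draws from $P$ and $m$ draws from $Q$, all independent, arranged in uniformly random order. Then $\|J(P,Q)-P^{\otimes N}\|=B_{n,m}(P,Q)$. For every experiment and every $Q$,
\[
\delta_{n,m}\le\sup_\theta B_{n,m}(P_\theta,Q)\qquad\text{and}\qquad \delta_n\le\frac{\rho}{2\sqrt{n+1}} .
\]
\end{lemma}

\begin{proof}
Given the set $I$ of positions of the draws from $Q$, the absolutely continuous part of the law has density $\prod_{i\in I}g(x_i)$ with respect to $P^{\otimes N}$. Averaging over $I$ gives the density $U(g(x_1),\dots,g(x_N))$. The distance is the integral of $(1-U)_+$ with respect to $P^{\otimes N}$, as claimed.

A Markov kernel not depending on $P$ takes $P^{\otimes n}$ to $J(P,Q)$, which gives the first inequality. For the second, if $Q\ll P$ then
\[
B_{n,1}(P,Q)=\frac12\E\Bigl|\frac1{n+1}\sum_{i=1}^{n+1}g(\xi_i)-1\Bigr|\le\frac12\sqrt{\frac{\chi^2(Q,P)}{n+1}} .\qedhere
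\]
\end{proof}

This proves the upper bounds in Theorem~\ref{thm:exact} and in~\eqref{eq:local}. The sharp constants require a normal approximation, which is proved in Section~\ref{sec:rest}.

\begin{lemma}\label{lem:normal}
Let $0<\sigma<\infty$. Consider a family of pairs $(P,Q)$ with $\chi^2(Q,P)\le\sigma^2$ for which the variables $g(\xi)^2$, $\xi\sim P$, are uniformly integrable. For every sequence $m=m_n\ge1$,
\[
\limsup_{n\to\infty}\ \sup_{(P,Q)}\frac{B_{n,m}(P,Q)}{G(m\sigma/\sqrt n)}\le1 .
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in~\eqref{eq:profile}]
Taking $Q=\lambda$ shows that $\rho<\infty$. Fix $\sigma>\rho$ and a density $q$ with $\sup_f\int q^2/f\,d\lambda<1+\sigma^2$. Replacing $q$ by $\min(q,K)$ and normalising increases this supremum by at most a factor that tends to one as $K\to\infty$. We may therefore assume that $q$ is bounded by some $K$. Then $g=q/f$ satisfies
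\[
\int_{g>T}g^2\,dP_f\le K^2\int_{1/f>T/K}\frac{d\lambda}f ,
\]
which tends to zero uniformly in $f$ as $T\to\infty$.

By concavity, $G(\sigma x)\le(\sigma/\rho)G(\rho x)$. Lemmas~\ref{lem:insert} and~\ref{lem:normal} now give $\limsup\delta_{n,m}/G(m\rho/\sqrt n)\le\sigma/\rho$. Let $\sigma\downarrow\rho$. The bound is uniform in $m$ because the sequence $m_n$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}(a)]
The case $n=1$ of indistinguishability makes the squared likelihood ratios uniformly integrable. Let $\omega^2=\chi^2(Q,P_\theta)$. If $\omega>0$, taking $t=x/\sqrt n$ and applying the central limit theorem gives $2\Phi(-x/\omega)\le Ce^{-sx^2}$ for all $x>0$. Letting $x\to\infty$ shows that $\omega^2\le1/(2s)$. Now apply Lemmas~\ref{lem:insert} and~\ref{lem:normal} with $m=1$ and $\sigma=(2s)^{-1/2}$.

If $s>1/2$, then $\sigma<1$. Consider the symmetric set $\{f:|1/f-1|\le\sigma\}$. By Hoeffding's inequality, $\lambda$ is $(2,s)$-indistinguishable from each of its members. For one member, $1/f(\xi)$ takes the values $1\pm\sigma$ with equal probability. Theorem~\ref{thm:exact}, proved in the next section, and the central limit theorem then give $\liminf\sqrt n\,\delta_n\ge\sigma/\sqrt{2\pi}$.
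\end{proof}

\section{Proof of lower bounds}\label{sec:lower}

A \emph{cube} is a family of probability measures
\[
P_t=\sum_{j=1}^Mp_jQ_{j,t_j},\qquad t\in T_1\times\dots\times T_M,
\]
where $p\in\Delta_M$, the sets $T_j$ are finite, and $Q_{j,t_j}$ is a probability measure on the $j$th cell $X_j$ of a measurable partition. We always give $t$ the uniform prior and, given $t$, draw independent observations $\xi_i\sim P_t$. Write $j(x)$ for the index of the cell containing $x$. Since the likelihood factorises over the cells, we have two facts.

\begin{enumerate}
\item[(F1)] Given the sample, $t_1,\dots,t_M$ are independent. The law of $t_j$ is its posterior law given only the observations in $X_j$.
\item[(F2)] The labels $j(\xi_i)$ are independent with law $p$, and independent of $t$. Given the labels, the pairs $(\xi_i,t_{j(\xi_i)})$ of those observations that are alone in their cells are independent. Each is distributed as in a sample of size one with that label.
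\end{enumerate}

A \emph{game} is a finite decision problem about $t$ with 0-1 loss. If the cube lies in the experiment, then $\delta_{n,m}$ is at least the difference between the best probabilities of winning with $N$ and with $n$ observations (Appendix~\ref{sec:facts}).

In the first game the player must name $N$ places where the density is large. With only $n$ observations, at least $m$ of these are no better than blind guesses.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix $f\in\Theta$, $L\ge2$ and $M\ge N$. Let $f_L$ be the density obtained by averaging $f$ over the intervals of the $L$-mesh. Denote its values by $v_1,\dots,v_L$, so that $\sum_lv_l=L$. Then $\eps_L=\|P_f-P_{f_L}\|\to0$ as $L\to\infty$.

Take the $M$-mesh as cells, and cut each cell into $L$ intervals of equal length, called its pieces. Let $T_j$ be the set of permutations of $\{1,\dots,L\}$, and let $P_t$ have density $v_{t_j(k)}$ on piece $k$ of cell $j$. This is a cube with $p_j=1/M$.

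Define laws $\nu_+$, $\nu$ and $\nu_-$ on $[0,\infty)$ by placing at $v_l$, for each $l$, the respective masses
\[
\frac{v_l}L,\qquad\frac1L,\qquad\frac{1-v_l/L}{L-1}.
\]
The density of $\nu_+$ with respect to $\nu$ is increasing and that of $\nu_-$ is decreasing. Hence $\nu_-\le\nu\le\nu_+$ in the stochastic order.

Suppose that the observations fall in different cells. By (F1) and Bayes' formula, the posterior law of the value of the density on a piece is
\begin{itemize}
\item $\nu_+$ if the piece contains an observation;
\item $\nu_-$ if another piece of the same cell contains an observation;
\item $\nu$ if its cell contains no observation.
\end{itemize}
Values on pieces from different cells are independent under the posterior.

Let
\[
D=\{y\in(0,\infty)^N:U(1/y_1,\dots,1/y_N)<1\}.
\]
This is an increasing subset of $[0,\infty)^N$, invariant under permutations of the coordinates. The laws of $f_L$ under $P_{f_L}$ and under $\lambda$ are $\nu_+$ and $\nu$. On $\{f_L>0\}^N$, the measure $J(P_{f_L},\lambda)$ has density $U(1/f_L(x_1),\dots,1/f_L(x_N))$ with respect to $P_{f_L}^{\otimes N}$. Therefore
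\begin{equation}\label{eq:D}
B_{n,m}(f_L)=\nu_+^{\otimes N}(D)-(\nu_+^{\otimes n}\otimes\nu^{\otimes m})(D).
\end{equation}

The player names $N$ pieces in $N$ different cells, and wins if the vector of values of the density on them lies in $D$. In a sample of size at most $N$, the probability that two observations share a cell is at most $N^2/(2M)$.

Given $N$ observations in different cells, naming their pieces wins with posterior probability $\nu_+^{\otimes N}(D)$. Given $n$ observations in different cells, any action names at least $m$ pieces without an observation. The values on the named pieces are independent, all are stochastically at most $\nu_+$, and at least $m$ are stochastically at most $\nu$. Since $D$ is increasing and permutation invariant, the posterior probability of winning is at most $(\nu_+^{\otimes n}\otimes\nu^{\otimes m})(D)$. By~\eqref{eq:D}, the best probabilities of winning differ by at least $B_{n,m}(f_L)-N^2/M$.

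It remains to move the game into $\Theta$. The density of $P_t$ is $f_L\circ\psi_t$ for some map $\psi_t$ permuting the $ML$-mesh. Replace it by $f\circ\psi_t\in\Theta$ and keep the loss unchanged. Each probability of winning changes by at most $N\eps_L$. Also $|B_{n,m}(f)-B_{n,m}(f_L)|\le2N\eps_L$, by the identity in Lemma~\ref{lem:insert}. Hence
\[
\delta_{n,m}\ge B_{n,m}(f)-N^2/M-4N\eps_L .
\]
Let $M,L\to\infty$ and take the supremum over $f$. Lemma~\ref{lem:insert} gives the reverse inequality.
\end{proof}

Without symmetry, different cells need not be comparable in the stochastic order. We use instead a game in which the player bets on individual cells and pays a small fee for each bet.

\begin{definition}[Betting scheme]
A betting scheme on a cube assigns to each cell $X_j$ a finite non-empty set of functions $u\colon T_j\to\R$, called bets, each with prior mean zero. It also assigns measurably to each point $x$ a recommended bet $u_x$ of the cell of $x$. A cell is idle if its only bet is zero. The return of the scheme is $W=u_\xi(t_{j(\xi)})$, where $\xi$ is a single observation.

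The scheme is $\zeta$-fine if $p_j\le\zeta$ for every cell that is not idle and if, outside an exceptional set of points $x$ of probability at most $\zeta$, every bet $u\ne u_x$ of the cell of $x$ satisfies $\E(u(t_{j(x)})\mid\xi=x)\le0$.
\end{definition}

\begin{lemma}\label{lem:bet}
Let $0<\kappa<1$, $R<\infty$ and $\sigma=\sqrt{\kappa/(1-\kappa)}$. Suppose that for every $\zeta>0$ the experiment contains a cube with a $\zeta$-fine scheme whose bets are bounded in absolute value by $R$ and whose return satisfies
\[
\E W\ge\max(\kappa,\E W^2).
\]
Then $\liminf_n\delta_{n,m}/G(m\sigma/\sqrt n)\ge1$ for every sequence $m=m_n\ge1$.
\end{lemma}

To find good bets we need a dual description of the radius. For $v\in[0,\infty)^L$, let $H(v)=L/\sum_lv_l^{-1}$ be the harmonic mean, taken to be zero if some $v_l$ is zero. The function $H$ is Lipschitz, since it is continuous and its partial derivatives in the open orthant lie in $[0,L]$. The next lemma is a minimax statement of the kind familiar for the information radius~\cite{Sibson}.

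\begin{lemma}\label{lem:dual}
Let $\Theta$ be any set of densities, with radius $\rho$, and let $1<c<1+\rho^2$. There are $f_1,\dots,f_L\in\Theta$, not necessarily distinct, such that $\int H(f_1,\dots,f_L)\,d\lambda<1/c$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:rest}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Only the lower bounds remain. Fix $0<\sigma<\rho$ and put $\kappa=\sigma^2/(1+\sigma^2)$. We verify the hypothesis of Lemma~\ref{lem:bet}. Letting $\sigma\uparrow\rho$ then gives the lower bound in~\eqref{eq:local}. It also gives that in~\eqref{eq:profile}, because $G(\sigma x)\ge(\sigma/\rho)G(\rho x)$ for finite $\rho$.

By Lemma~\ref{lem:dual} there is a list $F=(f_1,\dots,f_L)$ of members of $\Theta$ with
\begin{equation}\label{eq:kappa}
1-\int H(F)\,d\lambda>\kappa .
\end{equation}
Necessarily $L\ge2$. Write $\bar f=L^{-1}\sum_lf_l$.

\emph{The cube.} Take the $M$-mesh as cells. By Lyapunov's theorem, each $X_j$ can be cut into measurable pieces $X_{j,1},\dots,X_{j,L}$ that carry equal shares of each of the integrals $\int_{X_j}f_l\,d\lambda$ and $\int_{X_j}\phi(\cdot,f_l)\,d\lambda$. Let $T_j$ be the set of permutations of $\{1,\dots,L\}$, and define $f^t=f_{t_j(k)}$ on $X_{j,k}$. For every $t$,
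\[
\int_{X_j}f^t\,d\lambda=\int_{X_j}\bar f\,d\lambda=:p_j,\qquad
\int\phi(\cdot,f^t)\,d\lambda=\frac1L\sum_l\int\phi(\cdot,f_l)\,d\lambda\in\Gamma .
\]
So the densities $f^t$ form a cube in $\Theta$, and $\max_jp_j\to0$ as $M\to\infty$.

\emph{The bets.} Let $F_M$ be obtained by averaging $F$ over the cells, so that $F_M\to F$ in $L^1$. Fix a cell $X_j$ and let $v$ be the value of $F_M$ on it. Choose $w\in\Delta_L$ with $Lw_lv_l=H(v)$ for all $l$. If all $v_l$ are positive, this means $w_l\propto1/v_l$; otherwise put all the mass on an index with $v_l=0$. The numbers $c_{j,l}=1-Lw_l$ are bounded in absolute value by $L$, have sum zero, and satisfy
\begin{equation}\label{eq:moments}
\frac1L\sum_lv_lc_{j,l}=\frac1L\sum_lv_lc_{j,l}^2=\frac1L\sum_lv_l-H(v).
\end{equation}
The bets of the cell are $t_j\mapsto c_{j,t_j(k)}$ for $k=1,\dots,L$, and the $k$th is recommended on $X_{j,k}$.

For $x\in X_{j,k}$, the joint density of $\xi=x$ and $t_j(k)=l$ is $f_l(x)/L$. Integrating over the cells and using~\eqref{eq:moments} gives
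\[
\E W=\E W^2=1-\int H(F_M)\,d\lambda .
\]
By~\eqref{eq:kappa}, this exceeds $\kappa$ for large $M$.

\emph{The exceptional set.} The function $h_M(x)=\E(W\mid\xi=x)$ satisfies $\bar fh_M=L^{-1}\sum_lf_lc_{j,l}$ on $X_j$. Given $\xi=x\in X_{j,k}$ and $t_j(k)$, any other value $t_j(k')$ is uniform on the remaining indices. Each of the other bets therefore has posterior mean $-h_M(x)/(L-1)$. It suffices to show that $\Prob(h_M(\xi)<0)\to0$.

By~\eqref{eq:moments}, the bound on $c_{j,l}$, and the Lipschitz property of $H$, we have $\bar fh_M\to\bar f-H(F)$ in $L^1(\lambda)$. Where $f_1=\dots=f_L$, we have $\bar fh_M=0$ for every $M$. Everywhere else $\bar f-H(F)>0$, by the inequality between the arithmetic and harmonic means. Hence $\lambda(\bar fh_M<0)\to0$. Since $\xi$ has density $\bar f$ for every $M$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}(b)]
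Richness provides a cube with $T_j=\{0,1\}$. Make the cells with $p_j>M^{-1/2}$ idle. There are at most $\sqrt M$ of them, so the others have total mass $\beta_M\ge\beta(1-M^{-1/2})$.

In each remaining cell offer two bets, one for each guess of $t_j$, paying $\alpha$ for a correct guess and $-\alpha$ for a wrong one. Recommend a guess with the larger posterior probability. This scheme is $M^{-1/2}$-fine. Given $\xi\in X_j$, the recommended guess is correct with probability $(1+\|Q_{j,0}-Q_{j,1}\|)/2$. Thus $\E W\ge\alpha^2\beta_M=\E W^2$, and Lemma~\ref{lem:bet} applies with every $\kappa\in(0,\alpha^2\beta)$. Taking $m=1$ proves the bound.

For equality, first let $\beta<1$. Fix densities $\psi_0,\psi_1$ with disjoint supports in $[\beta,1)$. Let $\Theta_i$ consist of the densities with $|f-1|\le\alpha$ on $[0,\beta)$ and $f=(1-\beta)\psi_i$ on $[\beta,1)$. Then $\Theta_0\cup\Theta_1$ is $(M,\alpha,\beta)$-rich for all large $M$. Indeed, use $[\beta,1)$ as one cell, cut $[0,\beta)$ into $M-1$ equal cells, and put the values $1\pm\alpha$ in either order on the halves of each.

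Let $q_i$ be the density proportional to $(1-\alpha^2)\mathbf 1_{[0,\beta)}+(1-\beta)\psi_i$. For $f\in\Theta_i$ we have $\int_0^\beta f\,d\lambda=\beta$, and $1/f\le(2-f)/(1-\alpha^2)$ on $[0,\beta)$. Therefore
\[
1+\chi^2(P_{q_i},P_f)\le\frac{(1-\alpha^2)\beta+1-\beta}{(1-\alpha^2\beta)^2}=\frac1{1-\alpha^2\beta},
\]
and the likelihood ratios are uniformly bounded. Except with probability $\beta^n$, the sample reveals $i$, and we then insert a point from $q_i$. By Lemmas~\ref{lem:insert} and~\ref{lem:normal},
\[
\delta_n\le\beta^n+(1+o(1))\sqrt{\frac{\alpha^2\beta}{2\pi n(1-\alpha^2\beta)}} .
\]
For $\beta=1$ use $\{f:|f-1|\le\alpha\}$ and $Q=\lambda$. The same calculation applies, without the term $\beta^n$.
\end{proof}

\section{Remaining proofs}\label{sec:rest}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Choose a pair $(P,Q)$ for each $n$. Passing to subsequences, we may assume that $m/\sqrt n\to\tau\in[0,\infty]$ and $\chi^2(Q,P)\to\omega^2$, where $0\le\omega\le\sigma$. If $\tau=\infty$, the claim follows from $B_{n,m}\le1$. Suppose that $\tau<\infty$ and put $p=m/N$, so that $Np^2\to\tau^2$.

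Let $Z_i=g(\xi_i)-1$, and let $e_k$ be the $k$th elementary symmetric polynomial in $Z_1,\dots,Z_N$. The $e_k$ are orthogonal, and $\E e_k^2\le(N\sigma^2)^k/k!$. Expanding the products in $U=U(1+Z_1,\dots,1+Z_N)$ gives
\[
U=\sum_{k=0}^Nb_ke_k,\qquad b_k=\frac{m(m-1)\cdots(m-k+1)}{N(N-1)\cdots(N-k+1)} .
\]
Here $b_0=1$, $b_1=p$, and $p^k(1-k^2/m)_+\le b_k\le p^k$.

If $\tau=0$, then
\[
\E(U-1-pe_1)^2\le\sum_{k\ge2}\frac{(Np^2\sigma^2)^k}{k!}=O(m^4/n^2).
\]
The central limit theorem therefore gives
\[
B_{n,m}(P,Q)=\frac p2\E|e_1|+O(m^2/n)=\frac m{\sqrt n}\Bigl(\frac\omega{\sqrt{2\pi}}+o(1)\Bigr),
\]
which suffices.

If $0<\tau<\infty$, then $m\to\infty$. Compare $U$ with $V=\prod_i(1+pZ_i)=\sum_kp^ke_k$:
\[
\E(U-V)^2\le\frac1{m^2}\sum_{k\ge2}k^4\frac{(Np^2\sigma^2)^k}{k!}\longrightarrow0 .
\]
By uniform integrability, $\max_i|pZ_i|\to0$ and $\sum_ip^2Z_i^2\to\tau^2\omega^2$ in probability, while $pe_1$ converges in law to $\mathrm N(0,\tau^2\omega^2)$. Thus $\log V$ converges in law to $\mathrm N(-\tau^2\omega^2/2,\tau^2\omega^2)$. It follows that $\E(1-V)_+\to G(\tau\omega)$, and so $B_{n,m}(P,Q)\to G(\tau\omega)\le G(\tau\sigma)$.
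\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
We may pass to subsequences throughout. We begin with the case $m/\sqrt n\to\tau\in(0,\infty)$. For each $n$ take an $n^{-3}$-fine scheme as in the hypothesis, and put $h(x)=\E(W\mid\xi=x)$.

\emph{The fee.} Let $\gamma=n^{-1/4}$. The open intervals of radius $\gamma$ around the points $(2i-1)\gamma$, $1\le i\le\lceil n^{1/8}\rceil$, are disjoint. One of these points, which we call $\eps$, therefore satisfies
\begin{equation}\label{eq:fee}
\Prob(|h(\xi)-\eps|<\gamma)\le n^{-1/8}.
\end{equation}
Note that $\gamma\le\eps\to0$. Let $Y=(W-\eps)\mathbf 1\{h(\xi)>\eps\}$ and $\mu_n=\E Y$. Then $\mu_n=\E(h(\xi)-\eps)_+\ge\E W-\eps$. On $\{h(\xi)>\eps\}$ we have $\E((W-\eps)^2\mid\xi)\le\E(W^2\mid\xi)$, so
\[
\E Y^2\le\E W^2\le\E W\le\mu_n+\eps .
\]
Since $Y$ is uniformly bounded, we may assume that $\mu_n\to\mu\ge\kappa$ and $\Var Y\to\omega^2\le\mu(1-\mu)$. In particular,
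\begin{equation}\label{eq:ratio}
\mu/\omega\ge\sigma ,
\end{equation}
where a positive number divided by $\omega=0$ is read as $\infty$.

\emph{The game.} In each cell $X_j$ the player either abstains and receives $0$, or places one bet $u$ and receives $u(t_j)-\eps$. The player wins if the total is at least $(n+m/2)\mu_n$.

Call a sample \emph{regular} if no observation lies in the exceptional set and no two observations share a cell that is not idle. A sample of size at most $N$ fails to be regular with probability at most $N^2n^{-3}\to0$. On a regular sample, the \emph{plain rule} places the bet $u_{\xi_i}$ for every $i$ with $h(\xi_i)>\eps$, and abstains elsewhere. On other samples it abstains everywhere.

Let $S_k^*$ be the total of the plain rule with $k\in\{n,N\}$ observations. Observations in idle cells have $h=0$ and contribute nothing. By (F2), the law of $S_k^*$ is within $o(1)$, in total variation, of that of a sum of $k$ independent copies of $Y$. Hence, for both values of $k$,
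\begin{equation}\label{eq:clt}
\frac{S_k^*-k\mu_n}{\sqrt n}\longrightarrow\mathrm N(0,\omega^2)\quad\text{in law.}
\end{equation}
With $N$ observations, the probability that the plain rule wins thus tends to $\Phi(\tau\mu/(2\omega))$.

\emph{No rule does noticeably better than the plain rule.} Let $S$ be the total of any rule based on $n$ observations. Condition on a regular sample and on the action taken. By (F1), $S-S_n^*$ is then a sum of independent terms, one for each cell. They are bounded in absolute value by $R'=2R+2$ for large $n$, and vanish where the two actions agree.

In an idle or empty cell the plain rule abstains, and every bet has mean payoff $-\eps$. Any other cell contains exactly one observation $x$. There, abstaining has mean payoff $0$, the recommended bet has $h(x)-\eps$, and every other bet has at most $-\eps$. So the plain rule maximises the mean payoff in every cell. Moreover, departing from it costs at least $\gamma$ in mean, unless the cell contains an observation with $|h-\eps|<\gamma$.

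Let $A$ be the number of such observations, and let $-\Lambda\le0$ be the conditional mean of $S-S_n^*$. The actions differ in at most $A+\Lambda/\gamma$ cells. For $\eta>0$, Chebyshev's inequality bounds the conditional probability of $S-S_n^*>\eta\sqrt n$ by
\[
\frac{R'^2(A+\Lambda/\gamma)}{(\Lambda+\eta\sqrt n)^2}\le R'^2\Bigl(\frac A{\eta^2n}+\frac1{\eta\gamma\sqrt n}\Bigr).
\]
By~\eqref{eq:fee}, $\E A\le n^{7/8}$. Hence $\Prob(S-S_n^*>\eta\sqrt n)\to0$, uniformly over all rules.

Combine this with~\eqref{eq:clt} and let $\eta\downarrow0$. The best probability of winning with $n$ observations has upper limit at most $1-\Phi(\tau\mu/(2\omega))$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:tau}
\liminf\delta_{n,m}\ge G(\tau\sigma).
\end{equation}

\emph{Other values of $m$.} If $m/\sqrt n\to\infty$, then~\eqref{eq:tau} and monotonicity in $m$ give $\delta_{n,m}\to1$. If $m/\sqrt n\to0$, fix $\tau>0$ and let $k=\lfloor\tau\sqrt n/m\rfloor$. Then $km/\sqrt n\to\tau$, and subadditivity gives
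\[
\delta_{n,m}\ge\frac{\delta_{n,km}}k\ge\frac m{\sqrt n}\cdot\frac{G(\tau\sigma)-o(1)}\tau .
\]
Since $G(\tau\sigma)/\tau\to\sigma/\sqrt{2\pi}$ as $\tau\downarrow0$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For a density $q$, let $I_f(q)=\int q^2/f\,d\lambda=1+\chi^2(P_q,P_f)$, with $0/0=0$. Suppose that $\int H\,d\lambda\ge1/c$ for every list from $\Theta$, and fix $c'$ with $c<c'<1+\rho^2$. We shall find a density $q$ with $I_f(q)\le c'$ for all $f\in\Theta$, contradicting the definition of $\rho$.

First take finitely many $f_1,\dots,f_k\in\Theta$. Let $\mathcal Q$ be the convex set of densities on which all $I_{f_i}$ are finite. If $w\in\Delta_k$ has positive rational entries, then $H_w=(\sum_iw_i/f_i)^{-1}$ is the harmonic mean of a list with repetitions. The density $q_w=H_w/\int H_w\,d\lambda$ satisfies
\begin{equation}\label{eq:qw}
\sum_iw_iI_{f_i}(q_w)=\frac1{\int H_w\,d\lambda}\le c .
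\end{equation}
In particular, $q_w\in\mathcal Q$.

The set of $y\in\R^k$ that dominate $(I_{f_i}(q))_{i\le k}$ coordinatewise for some $q\in\mathcal Q$ is convex, because each $I_f$ is convex. If this set were disjoint from $(-\infty,c')^k$, a separating hyperplane would give $w^*\in\Delta_k$ with $\sum_iw_i^*I_{f_i}\ge c'$ on $\mathcal Q$. Choose $\vartheta\in(c/c',1)$ and a positive rational $w\in\Delta_k$ with $w\ge\vartheta w^*$. Then $\sum_iw_iI_{f_i}>c$ on $\mathcal Q$, contrary to~\eqref{eq:qw}.

The sets of densities $\{q:I_f(q)\le c'\}$, $f\in\Theta$, therefore have the finite intersection property. They are convex, and closed in $L^1$ by Fatou's lemma. Each is uniformly integrable, since $\int_Aq\,d\lambda\le\sqrt{c'P_f(A)}$ by the Cauchy--Schwarz inequality. They are thus weakly compact, and have a common point.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Here $N=n+1$. We first record two estimates. For every density $f$ and every $t>0$,
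\begin{equation}\label{eq:trunc}
(1-Nt)\lambda(f\le t)\le B_{n,1}(f)\le\lambda(f\le t)+\frac1{2\sqrt N}\Bigl(\int_{f>t}\frac{d\lambda}f\Bigr)^{1/2}.
\end{equation}
For the lower bound, consider the event that some point lies in $\{f\le t\}$. Its probability is at least $\lambda(f\le t)$ under $J(P_f,\lambda)$, and at most $Nt\lambda(f\le t)$ under $P_f^{\otimes N}$. For the upper bound, replace $1/f$ by the smaller function $\mathbf 1\{f>t\}/f$, whose mean under $P_f$ is $1-\lambda(f\le t)$. Then bound the expected negative part of the centred average by half its standard deviation.

For $0<a<1$ and $k\ge2$, let $f_{a,k}$ be the density equal to $1/(1-a+ak)$ on an interval of length $a+(1-a)/k$, and to $1/(1-a)$ elsewhere. The interval has probability $1/k$. Hence $B_{n,1}(f_{a,k})=a\,\E(1-kK/N)_+$ with $K\sim\Bin(N,1/k)$. This gives
\begin{equation}\label{eq:two}
\begin{aligned}
B_{n,1}(f_{a,k})&\le a\min\bigl(1,\sqrt{(k-1)/N}\bigr),\\
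B_{n,1}(f_{a,k})&=a(1-1/k)^N\ge a/4\qquad\text{if }k\ge N .
\end{aligned}
\end{equation}

(a) Let $\Theta$ consist of all rearrangements of the densities $f_{a_j,j+1}$, $j\ge1$. By Theorem~\ref{thm:exact} and~\eqref{eq:two},
\[
a_n/4\le\delta_n\le\sup_ja_j\min(1,\sqrt{j/n})=a_n .
\]

For the converse, fix $f$. Let $z=\lambda(f=0)$, $S=\sum_{i\le N}(1/f(\xi_i)-1+z)$ and $d_N=\E|S|$. Since $S$ is centred and $B_{n,1}(f)=\E(z-S/N)_+$,
\[
\max\Bigl(z,\frac{d_N}{2N}\Bigr)\le B_{n,1}(f)\le z+\frac{d_N}{2N}.
\]
For independent copies $S_1,\dots,S_k$ of $S$, symmetrisation and Khintchine's inequality give
\[
d_{kN}\ge\frac1{2\sqrt2}\E\Bigl(\sum_iS_i^2\Bigr)^{1/2}\ge\frac{\sqrt k}{2\sqrt2}\,d_N .
\]
As $d_N$ is non-decreasing, $d_{N'}/\sqrt{N'}\ge d_N/(4\sqrt N)$ whenever $N'\ge N$. Taking suprema over $f$ yields $\sqrt{n'+1}\,\delta_{n'}\ge\frac18\sqrt{n+1}\,\delta_n$ for $n'\ge n$.

It follows that $a_n=\frac12\max_{j\le n}\delta_j\sqrt{j/n}$ has the same order as $\delta_n$. Clearly $\sqrt n\,a_n$ is non-decreasing, and $a_n$ is non-increasing because $\delta_n$ is. It is positive because $B_{n,1}(f)>0$ unless $f=1$ almost everywhere.

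(b) With $z(t)=\sup_f\lambda(f\le t)$, the bounds~\eqref{eq:trunc} give $z(0+)\le\delta_n\le z(t)+1/(2\sqrt{Nt})$. Let $n\to\infty$ and then $t\downarrow0$.

(c) In the first class, $\lambda(f\le t)\le ct^\gamma$ and $\int_{f>t}f^{-1}\,d\lambda\le ct^{\gamma-1}$. Taking $t=N^{-1/(1+\gamma)}$ in~\eqref{eq:trunc} gives the upper bound. For the lower bound, let $a=\eta N^{-\gamma/(1+\gamma)}$, where $\eta>0$ and $\eta^{1+\gamma}<c-1$. For large $n$,
\[
\int f_{a,N}^{-\gamma}\,d\lambda\le1+\frac{(1+aN)^{1+\gamma}}N\le c ,
\]
so $\delta_n\ge a/4$ by~\eqref{eq:two}.

In the second class, the non-negative function $\log(1/f)+f-1$ has integral at most $c$. Hence $\lambda(f\le t)\le c/(\log(1/t)-1)$ for $t<1/e$. Taking $t=(\log N)^4/N$ in~\eqref{eq:trunc} gives $\delta_n\le(c+o(1))/\log n$. For the lower bound, let $k=\lceil N\log N\rceil$ and $a=c/\log k-1/k$. For large $n$ we have $\int\log(1/f_{a,k})\,d\lambda\le(a+1/k)\log k=c$. By~\eqref{eq:two}, $\delta_n\ge a(1-1/k)^N\sim c/\log n$.
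\end{proof}

The same densities show why~\eqref{eq:profile} needs an integrability condition. The set $\{f:\int f^{-1}\,d\lambda\le1+c^2\}$, with $c>0$, is both local and symmetric, and has $\rho\le c$. For large $N=n+1$ it contains $f_{a,k}$ with $k=2N$ and $a=c/\sqrt{k-1}$. By~\eqref{eq:two},
\[
\liminf_{n\to\infty}\sqrt n\,\delta_n\ge\frac c{\sqrt{2e}}>\frac\rho{\sqrt{2\pi}} .
\]

\appendix
\section{Basic facts and definitions}\label{sec:facts}

Let $\cE=(X,P_\theta;\theta\in\Theta)$ and $\mathcal F=(Y,Q_\theta;\theta\in\Theta)$. The deficiency $\delta(\cE,\mathcal F)$ is the infimum of those $\eps$ with the following property: in every decision problem with finitely many actions and losses in $[0,1]$, each risk function available in $\mathcal F$ can be matched in $\cE$ up to an excess of $\eps$ at every $\theta$. See~\cite{Torgersen} for the properties below.

Every Markov kernel $K$ gives $\delta(\cE,\mathcal F)\le\sup_\theta\|KP_\theta-Q_\theta\|$. For a finitely supported prior, the minimum Bayes risk in $\cE$ exceeds that in $\mathcal F$ by at most $\delta(\cE,\mathcal F)$. This remains true when the prior and the loss are defined on a finite set that is mapped into $\Theta$ non-injectively, as may happen for our cubes. To see this, average the loss over the fibres of the map.

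Deficiency satisfies the triangle inequality, and $\delta(\cE\otimes\mathcal G,\mathcal F\otimes\mathcal G)\le\delta(\cE,\mathcal F)$ for every experiment $\mathcal G$ on $\Theta$. Consequently $\delta_{n,m}$ is non-increasing in $n$, non-decreasing in $m$, and satisfies $\delta_{n,km}\le k\delta_{n,m}$.

We use Lyapunov's convexity theorem in the following form. Given finitely many integrable functions on a measurable set $A\subset[0,1)$ and an integer $L\ge1$, there is a measurable partition of $A$ into $L$ sets, each of which carries a fraction $1/L$ of each integral. By the theorems of Dunford--Pettis and Mazur, a convex, norm-closed and uniformly integrable subset of $L^1(\lambda)$ is weakly compact.

For independent centred integrable variables $S_i$, symmetrisation and Khintchine's inequality give $\E|\sum_iS_i|\ge(2\sqrt2)^{-1}\E(\sum_iS_i^2)^{1/2}$.

Finally, suppose that for each $N$ the variables $Z_1,\dots,Z_N$ are independent, identically distributed and centred. Suppose that their squares are uniformly integrable over all $N$ and that their variances tend to $\omega^2$. By Lindeberg's theorem, $N^{-1/2}\sum_iZ_i$ converges in law to $\mathrm N(0,\omega^2)$. Its first absolute moment converges as well, since its variance is bounded. Moreover, $N^{-1}\sum_iZ_i^2\to\omega^2$ and $N^{-1/2}\max_i|Z_i|\to0$ in probability.

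\end{document}
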